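\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{\bf Bounded Runs Find a Diagonal:\\ Off-Line Escape in Mini-Batch Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a shared spectral mode, mini-batch training of one-layer linear
self-attention is a random cubic map of two factors.
\citet{bala2026} characterized almost-sure escape when the two factors are
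equal and left the rest of the plane open.  We show that the one-dimensional
escape criterion governs the whole plane, at every step size and every batch
size $m\ge2$.  For positive targets, if the balanced line carries no
nontrivial compact invariant set, then training diverges almost surely from
every initialization outside an explicit countable union of algebraic curves.
This follows from a trichotomy that holds for all initializations and for
targets of either sign.  The condition $m\ge2$ is sharp: for $m=1$ we
construct two prompts for which balanced runs diverge almost surely, while an
open set of unbalanced runs stays bounded with positive probability.  We also
remove the margin assumption from the known finite-horizon crossing bound.
The probability of leaving the full-batch ellipse is exponentially small in
the batch size, with the optimal quadratic dependence of the exponent on the
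initial margin.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A run with a large constant step size can look stable for a long time and
then diverge.  For full-batch gradient descent on a product of two factors,
the line between these outcomes is known exactly.  An invariant ellipse
bounds the stable region, and its interior is filled with nested ellipses
that the iterates cross only inward \citep{liang2026,moon2026}.  Mini-batch
sampling breaks this picture, because different batches have different
ellipses.

\citet{bala2026} made this precise for in-context linear regression, where
shared-mode training of linear self-attention is exactly a random map of two
factors $(A,B)$.  That paper proves two theorems on its long-run behavior.
On the balanced line $A=B$, with positive targets, trajectories that cannot
land on the origin diverge almost surely unless the batch maps share a
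nontrivial compact invariant set (Theorem~10 there).  Inside the full-batch
ellipse, crossing is exponentially unlikely among paths that keep a
prescribed margin (Theorem~7 there).  Almost-sure behavior off the balanced
line is left open, and so is the unconditional crossing probability.

The balanced line is invariant and has measure zero, so a generic run is not
covered by the escape theorem.  We therefore ask: \emph{can unequal factors
keep training bounded when balanced factors cannot?}  The usual balancing
mechanism does not answer this.  A step with residual $\eps$ multiplies
$A^2-B^2$ by $1-\eps^2$ \citep{wang2022,hofmann2026}.  Residuals inside the
ellipses range up to $2$, so one step can nearly triple the imbalance.
Balancing results for diffusion approximations \citep{ziyin2023noise} do not
see such steps, and analyses of collapse onto invariant sets
\citep{chen2023collapse,ziyin2023saddles} are local.  Common invariant sets
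also organize random holomorphic dynamics \citep{sumi2011}, but the tools of
that theory are complex-analytic.

The answer turns out to depend on the batch size: it is no for $m\ge2$ and
yes for $m=1$.  The property of mini-batching that matters is that some batch
is the average of two others.  Our tools are the monotone function of
\citet{liang2026} and its level sets as described by \citet{moon2026}.  Both
works treat a single deterministic map.  We compare the level sets of
different batches at extreme points of a common invariant set.  Our
\textbf{contributions} are as follows.
\begin{itemize}[leftmargin=*,noitemsep]
\item Section~\ref{sec:crossing} constructs regions that are invariant under
all small perturbations of the residual (Proposition~\ref{prop:region}).
They give an unconditional crossing bound throughout the compact regime
(Theorem~\ref{thm:crossing}).
\item Section~\ref{sec:stability} contains the main result, an almost-sure
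trichotomy in the plane (Theorem~\ref{thm:main}).  It extends the balanced
escape criterion to unbalanced initializations and to signed targets
(Corollary~\ref{cor:escape}).  It settles both two-type populations of
\citet{bala2026} at every batch size (Corollary~\ref{cor:populations}), and it
gives almost-sure balancing under weak noise (Corollary~\ref{cor:balance}).
\item Section~\ref{sec:one} shows that the extension is false for $m=1$, even
after discarding a null set of initializations
(Proposition~\ref{prop:counter}).
\end{itemize}
All proofs are in the appendices.

\section{Two-factor mini-batch geometry}
\label{sec:setup}

Under the shared-mode hypothesis of \citet[Proposition~2]{bala2026}, training
preserves a plane and acts on it as stochastic gradient descent, with step
size $\eta$, on the losses $\frac12(\gamma_iab-y_i)^2$.  Let $\bar c$ be the
mean of $\gamma_i^2$ and put $(A,B)=\sqrt{\eta\bar c}\,(a,b)$.  Prompt $i$
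has \emph{type} $(\alpha_i,\nu_i)=(\gamma_i^2/\bar c,\ \eta\gamma_iy_i)$.  A
batch has the average type of its members, and it acts by
\begin{equation}
\label{eq:Psi}
\Psi_{\alpha,\nu}(A,B)=\bigl(A-(\alpha AB-\nu)B,\ B-(\alpha AB-\nu)A\bigr).
\end{equation}
We use only this map.  The population is any finite list of types in
$(0,\infty)\times\R$, each with positive probability.  Every step draws $m$
fresh prompts independently, with replacement.  Let $\J$ be the finite set of
batches and $\xi_k\in\J$ the batch used at step $k$.  Batch $j$ has product
minimizer $c_j=\nu_j/\alpha_j$.  The batches \emph{disagree} if the $c_j$ are
not all equal.  If they are all equal to $c$, every point of $AB=c$ is fixed
by every batch.

\subsection{Coordinates and traps}

Set
\[
u=\tfrac14(A+B)^2,\quad v=\tfrac14(A-B)^2,\quad
p=u-v=AB,\quad S=u+v,\quad Q=uv=\tfrac14(S^2-p^2).
\]
Then $2S=A^2+B^2$ and $16Q=(A^2-B^2)^2$.  On the quadrant of points
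$z=(u,v)\in[0,\infty)^2$, batch $j$ acts by
\begin{equation}
\label{eq:f}
f_j(z)=M_{\eps_j(z)}z,\qquad \eps_j(z)=\alpha_j(p-c_j),\qquad
M_s(u,v)=\bigl((1-s)^2u,\ (1+s)^2v\bigr).
\end{equation}
Both axes are invariant.  On the balanced axis $\{v=0\}$ the map is
$g_j(x)=x(1+\nu_j-\alpha_jx)^2$.

A \emph{trap} is a nonempty compact subset $K$ of the quadrant with
$f_j(K)\subseteq K$ for all $j\in\J$.  It is \emph{balanced} if it lies in
$\{v=0\}$, \emph{anti-balanced} if it lies in $\{u=0\}$, and
\emph{nontrivial} if $K\neq\{(0,0)\}$.

The \emph{landing set} $\Lcal$ consists of the points $(A,B)$ that some
finite, possibly empty, composition of batch maps sends to the line $A+B=0$.
After $\ell$ given steps, $A+B$ is a polynomial in the initial point whose
restriction to $A=B$ has degree $3^\ell$.  So $\Lcal$ is a countable union of
algebraic curves and has Lebesgue measure zero.

\subsection{Level sets}

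For $\sigma>|c|$ define
\[
\Lambda_{c,\sigma}(z)=\sigma S-cp-(\sigma^2-c^2),\qquad
\Delta(c,\sigma)=\{\Lambda_{c,\sigma}\le0\},\qquad
\Sigma_c(z)=\frac{S+\sqrt{S^2-4c(p-c)}}2 .
\]
The set $\Delta(c,\sigma)$ is the triangle with vertices $(0,0)$,
$(\sigma+c,0)$ and $(0,\sigma-c)$.  It is a filled ellipse in the coordinates
$(A,B)$, and $|p-c|\le\sigma$ on it.  For $|\nu_j|<2$ write
$\Lambda_j=\Lambda_{c_j,2/\alpha_j}$ and $\Delta_j=\Delta(c_j,2/\alpha_j)$.
This is the filled invariant ellipse of batch $j$, and $|\eps_j|\le2$ on it.

\begin{lemma}[Level sets under an arbitrary residual]
\label{lem:levels}
Let $\sigma>|c|$ and $s\in\R$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item $\Lambda_{c,\sigma}(z)$ has the sign of $\Sigma_c(z)-\sigma$, and
$\Sigma_c=S$ on $\{p=c\}$.  Also $\Sigma_c\ge|c|$, with equality exactly on
$[0,2c]\times\{0\}$ if $c\ge0$ and on $\{0\}\times[0,2|c|]$ if $c\le0$.
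\item We have $1+2sc/\sigma+s^2>0$ and
\begin{equation}
\label{eq:level}
\Lambda_{c,\sigma}(M_sz)
=\Bigl(1+\frac{2sc}{\sigma}+s^2\Bigr)\Lambda_{c,\sigma}(z)
+(\sigma^2-c^2)\,s\Bigl(s-\frac{2(p-c)}{\sigma}\Bigr).
\end{equation}
For $c=c_j$ and $s=\eps_j(z)$, the last term has the sign of
$(\sigma-2/\alpha_j)(p-c_j)^2$.
\item If $|\nu_j|<2$ and $\eps=\eps_j(z)$, then
$\eps_j(f_jz)=\eps\bigl(\eps^2-3-\alpha_j^2\Lambda_j(z)\bigr)$.
\end{enumerate}
\end{lemma}

This lemma collects known geometry in a convenient form.  The function
$4\Sigma_c$ is that of \citet{liang2026}.  Identity \eqref{eq:level} appears
in \citet{moon2026} for a deterministic gradient step, and in
\citet[Proposition~5]{bala2026} for an arbitrary residual on the outermost
level.  Part (c) is also in the latter paper.

\section{Boundary crossing without a margin assumption}
\label{sec:crossing}

In this section the mean type is $(1,\mu)$ with $0<\mu<2$.  The full-batch
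boundary coordinate is
$D_\mu=\Lambda_{\mu,2}=A^2+B^2-\mu AB+\mu^2-4$, and
$T=\inf\{k:D_\mu(z_k)\ge0\}$ is the crossing time.  The residual at step $k$
is $p_k-\mu-\rho_k$, where $\rho_k$ is the batch average of the centered
fluctuations
\[
Z_i(p_k)=\nu_i-\mu-(\alpha_i-1)p_k .
\]
Let $\kappa^2$ be a sub-Gaussian proxy variance of $Z_i(p)$ that is valid for
all $|p-\mu|\le2$.  By Hoeffding's lemma, we may take $\kappa$ to be half the
largest range of $Z_i(p)$ over these $p$.

No level set is invariant under noise.  Indeed, by \eqref{eq:level}, every
nonzero residual pushes the point $p=c$, $S=\sigma$ out of
$\Delta(c,\sigma)$.  So small fluctuations could in principle wear the margin
down over time.  We rule this out with a nonconvex region, a union of
triangles tangent to one level curve of $Q$.

\begin{proposition}[Noise-invariant regions]
\label{prop:region}
Let $\delta>0$ and $\mu<\sigma_0\le2-20\delta$.  Put
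$r=(\sigma_0^2-\mu^2)^{1/2}$ and
\[
\Rcal(\sigma_0,\delta)=\bigcup_{|c-\mu|\le3\delta}
\Delta\bigl(c,\sqrt{r^2+c^2}\bigr).
\]
On this set $D_\mu\le-14(2-\mu)\delta$, $|p-\mu|\le2-14\delta$ and $4Q\le r^2$.
If $z\in\Rcal(\sigma_0,\delta)$ and $|s-(p-\mu)|\le\delta$, then
$M_sz\in\Rcal(\sigma_0,\delta)$.
\end{proposition}

\begin{theorem}[Unconditional crossing bound]
\label{thm:crossing}
Let $0<\mu<2$ and $d=-D_\mu(z_0)>0$.  For every batch size $m\ge1$ and every
horizon $H\ge1$,
\begin{equation}
\label{eq:crossing}
\Pr(T\le H)\le2H\exp\Bigl(-\frac{m\,d^2}{12800\,\kappa^2}\Bigr).
\end{equation}
The exponent has the optimal order.  Whenever $0<d\le1$ and $2d<\kappa$,
there are a population and an initial point with these parameters for which
$\Pr(T=1)\ge\exp(-4md^2/\kappa^2-o(m))$.
\end{theorem}

Theorem~7 of \citet{bala2026} bounds $\Pr(T\le H,\ \mathcal G)$, where
$\mathcal G$ is the event that the whole path retains a given margin.  The
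probability of $\mathcal G$ is not estimated there.  In \eqref{eq:crossing}
only the initial margin appears, so the crossing time is at least exponential
in $m$ with high probability.  This includes $1<\mu<2$, where no full-batch
minimizer is stable.  We have not optimized the constant, and the bound is
not numerically informative for small batches.

\section{Off-line stability under mini-batch sampling}
\label{sec:stability}

We now allow arbitrary types, and hence arbitrary step sizes.  In the plane,
a large norm does not force a large residual, since the minimizers of each
batch form an unbounded curve.  Disagreement restores the dichotomy that
holds on the balanced line.

\begin{lemma}[Divergence or trapping]
\label{lem:dichotomy}
Suppose the batches disagree.  From every initial point, almost surely either
$S_k\to\infty$, or $(z_k)$ is bounded and its set $\Omega$ of limit points is
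a trap.
\end{lemma}

The real question is which traps exist.  Two propositions restrict them.

\begin{proposition}[Traps lie in every batch ellipse]
\label{prop:confine}
Suppose the batches disagree, and let $K$ be a trap and $j\in\J$.  Then
$K\subseteq\Delta_j$ if $|\nu_j|<2$, $K\subseteq\{v=0\}$ if $\nu_j\ge2$, and
$K\subseteq\{u=0\}$ if $\nu_j\le-2$.
\end{proposition}

\begin{proposition}[Traps reach an axis]
\label{prop:rigid}
Suppose the batches disagree and $m\ge2$.  Every trap that contains a point
with $uv>0$ also contains a point at which $uv=0$ and $|\eps_j|<2$ for some
$j\in\J$.
\end{proposition}

The second proposition is the central step.  In a trap that avoids the axes,
each batch has a least imbalanced fixed point.  We start at this point for
one batch and iterate a neighboring batch.  A comparison of level sets keeps
the orbit on one side of its starting product.  A third batch, of which the
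neighbor is the average with the first, prevents a large overshoot on the
other side.  All residuals then stay below $\sqrt2$, so the imbalance strictly
decreases.  The same holds for the return trip, which is impossible.

Replacing $B$ by $-B$ reverses the sign of every $\nu_j$.  Under disagreement
we may therefore assume without loss of generality that some $\nu_j$ is
positive.

\begin{theorem}[Planar trichotomy]
\label{thm:main}
Suppose the batches disagree and $\max_j\nu_j>0$.  Assume that
\begin{equation}
\label{eq:hyp}
m\ge2\qquad\text{or}\qquad\max_j\nu_j\ge2 .
\end{equation}
Then, for every $(A_0,B_0)\in\R^2$, almost surely exactly one of the
following holds.
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item $A_k^2+B_k^2\to\infty$.
\item The trajectory is bounded and $A_k+B_k\to0$.
\item The trajectory is bounded and $\Omega\cap\{v=0\}$ is a nontrivial
balanced trap.
\end{enumerate}
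In cases (ii) and (iii), $\Omega\subseteq\Delta_j$ for every batch with
$|\nu_j|<2$, and $A_k-B_k\to0$ if $\max_j\nu_j\ge2$.
\end{theorem}

\begin{corollary}[The balanced criterion decides off-line escape]
\label{cor:escape}
Assume \eqref{eq:hyp}, and suppose there is no nontrivial balanced trap.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If all $\nu_j>0$, then $A_k^2+B_k^2\to\infty$ almost surely for every
$(A_0,B_0)\in\R^2\setminus\Lcal$.
\item Suppose the $\nu_j$ take both signs and there is no nontrivial
anti-balanced trap either.  Then almost surely $A_k^2+B_k^2$ tends to
$\infty$ or to $0$.  If $\E\log|1+\nu_{\xi_0}|>0$ and
$(A_0,B_0)\notin\Lcal$, it tends to $\infty$ almost surely.
\end{enumerate}
\end{corollary}

Apart from \eqref{eq:hyp}, part (a) has exactly the hypotheses of
\citet[Theorem~10]{bala2026}, whose escape statement is the case $A_0=B_0$.
The logarithmic condition in (b) is the Lyapunov-exponent test for a saddle
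studied by \citet{ziyin2023saddles}.

\begin{corollary}[Two-type escape in the whole plane]
\label{cor:populations}
Consider either two-type population of \citet{bala2026}: the types
$(\frac12,\frac1{10})$, $(3,\frac{13}5)$ with probabilities
$\frac45,\frac15$, or the types $(\frac12,-\frac4{15})$,
$(\frac52,\frac{16}5)$ with probabilities $\frac34,\frac14$.  For every
$m\ge1$ and every $(A_0,B_0)\notin\Lcal$, training diverges almost surely.
\end{corollary}

Both populations have $\mu=0.6$.  By Theorem~\ref{thm:crossing} and
Corollary~\ref{cor:populations}, a run from almost any point inside the
full-batch ellipse survives for a time at least exponential in $m$ with high
probability, and yet diverges with probability one.  Under weak noise, the
same two results give the opposite outcome.

\begin{corollary}[Balancing under weak noise]
\label{cor:balance}
In the setting of Theorem~\ref{thm:crossing}, suppose that $|Z_i(p)|\le d/80$
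for every prompt $i$ and all $|p-\mu|\le2$.  Then $T=\infty$ on every path.
If also $m\ge2$ and the batches disagree, then $A_k^2-B_k^2\to0$ almost
surely.
\end{corollary}

\section{Failure at batch size one}
\label{sec:one}

Hypothesis \eqref{eq:hyp} cannot be dropped.  Let $\varphi=(1+\sqrt5)/2$.

\begin{proposition}[An unbalanced attractor without a balanced trap]
\label{prop:counter}
Let $m=1$, and take two prompts with
\[
(\alpha_1,c_1)=(1/\varphi,\ 8/5),\qquad (\alpha_2,c_2)=(\varphi,\ 3/5),
\]
drawn with probabilities $1-\pi$ and $\pi$, where $0<\pi<1$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item There is no nontrivial balanced trap.
\item There is a two-point trap $\{y,y'\}$ contained in $\{uv>0\}$.
\item For all sufficiently small $\pi$, every trajectory started in some
neighborhood of $y$ converges to the set $\{y,y'\}$ with positive
probability.
\end{enumerate}
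\end{proposition}

Here $\nu_1,\nu_2\in(0,1)$, so each prompt alone is in the convergent regime.
A rescaling of $(A,B)$ makes the mean curvature equal to one.  By (a) and
\citet[Theorem~10]{bala2026}, every nonlanding balanced run diverges almost
surely.  By (c), an open set of unbalanced runs does not.  A trap for
batch size $m$ is also a trap for batch size one.  Hence, by
Corollary~\ref{cor:escape}, raising the batch size to any $m\ge2$ makes every
nonlanding run diverge almost surely.

\section{Discussion}
\label{sec:discussion}

Once batches contain two prompts, escape in the plane can be certified by a
one-dimensional computation, at any step size.  At batch size one this
reduction fails, and imbalance can keep training bounded.  Inside the
full-batch ellipse, the initial margin alone guarantees an exponentially long
survival time.

Several questions remain.  In case (iii) of Theorem~\ref{thm:main} we prove
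in general only that the trajectory accumulates on a balanced trap.
Convergence of the imbalance to zero is proved when $\max_j\nu_j\ge2$ and
under weak noise.  We do not bound the escape time from above, which would
require control of near-landings on $A+B=0$, and we do not treat
quasi-stationarity.  All statements concern the exact shared-mode reduction.

\appendix

\section{Proof of the level-set identities}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
(a) As a function of $\sigma$,
$\Lambda_{c,\sigma}(z)=-\sigma^2+S\sigma-c(p-c)$ is a concave quadratic.  Its
value at $\sigma=|c|$ is $|c|S-cp\ge0$.  So its roots are real, $|c|$ lies
between them, and the larger root is $\Sigma_c(z)$.  This gives the sign
statement.  The equality $\Sigma_c(z)=|c|$ holds exactly when
$z\in\Delta(c,\sigma)$ for all $\sigma>|c|$, and these triangles intersect in
the stated segment.  The value on $\{p=c\}$ is read off the formula.

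(b) The first claim follows from $|c|<\sigma$.  From \eqref{eq:f},
\begin{equation}
\label{eq:pS}
p(M_sz)=(1+s^2)p-2sS,\qquad S(M_sz)=(1+s^2)S-2sp .
\end{equation}
Writing $\Lambda=\Lambda_{c,\sigma}$, we get
$\Lambda(M_sz)=(1+s^2)\Lambda(z)+s^2(\sigma^2-c^2)-2s(\sigma p-cS)$.  Now
substitute $\sigma(\sigma p-cS)=(\sigma^2-c^2)(p-c)-c\Lambda(z)$ to obtain
\eqref{eq:level}.  For $c=c_j$ and $s=\eps_j(z)$, the last term is
$(\sigma^2-c_j^2)\alpha_j(\alpha_j-2/\sigma)(p-c_j)^2$.

(c) By \eqref{eq:pS},
$\eps_j(f_jz)=\eps(1+\nu_j\eps+\eps^2-2\alpha_jS)$.  By definition,
$\alpha_j^2\Lambda_j=2\alpha_jS-\nu_j\eps-4$.  Combine the two.
\end{proof}

\section{Proofs of the crossing results}

\begin{proof}[Proof of Proposition~\ref{prop:region}]
Parameterize the triangles by $c=r\sinh\theta$ and $\sigma=r\cosh\theta$,
where $\theta\in[\theta_-,\theta_+]$ and $r\sinh\theta_\pm=\mu\pm3\delta$.
With $N_\theta(z)=ue^{-\theta}+ve^{\theta}$, the triangle with parameter
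$\theta$ is $\{N_\theta\le r\}$.  The AM--GM inequality gives $4Q\le r^2$ on
it.  Since $|d\sigma/dc|\le1$, every triangle has
\[
\sigma\le\sigma_0+3\delta\le2-17\delta,\qquad
\sigma\pm c\le2\pm\mu-14\delta .
\]
Evaluating $p-\mu$ and $D_\mu=(2-\mu)u+(2+\mu)v-(4-\mu^2)$ at the vertices
gives the other two bounds.

We turn to invariance.  The argument does not use the sign of $\mu$.  It is
symmetric under exchanging $u$ with $v$ and negating $\mu$, $\theta$ and $s$,
so we may assume $s>0$.  Let $\theta$ be the least parameter in
$[\theta_-,\theta_+]$ with $N_\theta(z)\le r$, and let $c,\sigma$ correspond
to it.

If $\theta=\theta_-$, then $0<s\le p-\mu+\delta\le p-c\le2(p-c)/\sigma$.  By
\eqref{eq:level}, $M_sz$ lies in the same triangle.

If $\theta>\theta_-$, minimality gives $N_\theta(z)=r$ and
$\partial_\theta N_\theta(z)\le0$.  So there is $t\in[0,1]$ with
\[
ue^{-\theta}=\tfrac r2(1+t),\qquad ve^{\theta}=\tfrac r2(1-t),\qquad
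p=c+\sigma t .
\]
Put $x=s-2t$.  If $x\le0$, then \eqref{eq:level} again keeps $M_sz$ in the
same triangle.  So let $x>0$.  The bound $s\le p-\mu+\delta$ reads
\begin{equation}
\label{eq:xt}
x+(2-\sigma)t\le c-\mu+\delta\le4\delta .
\end{equation}
Since $\delta<1/10$ and $2-\sigma\ge17\delta$, the left side is at least
$\frac{17}2\delta(x+2t)$.  Hence $s\le8/17$.

Let $h=3x/4$.  Using $dc/d\theta=\sigma\le2$, then $c-\mu\le3\delta$, and
then \eqref{eq:xt}, we find
\[
\theta-\theta_-\ge\tfrac12(c-\mu+3\delta)\ge\tfrac34(c-\mu+\delta)\ge h .
\]
So $\theta-h$ is an admissible parameter.  Expanding,
\[
\frac{N_{\theta-h}(M_sz)}r=(1+sx)\cosh h+\bigl(t(1+s^2)-2s\bigr)\sinh h .
\]
Subtract $1$, divide by $\sinh h$, and use $\tanh(h/2)\le h/2$ and
$h\coth h\le1+h^2/3$.  The result is at most
\[
\Bigl(\frac{3x}8+t\Bigr)+\frac{4s}3+\frac{sx^2}4+ts^2-2s
\le-\frac s6+\frac{3s^3}4 .
\]
This is negative, because $s^2\le64/289<2/9$.  Thus $N_{\theta-h}(M_sz)\le r$.
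\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
Take $\delta=d/80$ and $\sigma_0=2-20\delta=2-d/4$.  Since $d\le4-\mu^2$, we
have $\sigma_0\ge1+\mu^2/4>\mu$.  Moreover
\[
\Lambda_{\mu,\sigma_0}(z_0)=-d+(2-\sigma_0)(2+\sigma_0-S_0)\le0,
\]
so $z_0\in\Rcal(\sigma_0,\delta)$.  Let $\tau=\inf\{k:|\rho_k|>\delta\}$.  By
Proposition~\ref{prop:region}, $z_k\in\Rcal(\sigma_0,\delta)$ for all
$k\le\tau$.  Hence $T\le H$ forces $\tau<H$.  On $\{\tau\ge k\}$ we have
$|p_k-\mu|\le2$, so given the past, $\rho_k$ is centered and sub-Gaussian
with proxy variance $\kappa^2/m$.  Therefore
$\Pr(\tau=k)\le2\exp(-m\delta^2/(2\kappa^2))$.  Summing over $k<H$ proves
\eqref{eq:crossing}.

For the lower bound, take $\mu=1$ and the equally likely types
$(1,1\pm\kappa)$.  Start at $p=2$, $v=(1-d)/4$, where $D_1=-d$.  If
$\rho_0=-b$, then \eqref{eq:level} gives
\[
D_1(z_1)=3b(1+b)-(3+3b+b^2)d .
\]
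This is positive when $b\ge2d$, since $d\le1$.  The rate function of a
Rademacher variable is at most $x^2$ on $[-1,1]$.  Cram\'er's theorem
therefore gives $\Pr(\rho_0\le-2d)\ge\exp(-4md^2/\kappa^2-o(m))$.
\end{proof}

\section{Proofs of the structure of traps}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Write $\eps=\eps_j(z)$.  By \eqref{eq:pS},
$S(f_jz)=S+\eps^2(S-2/\alpha_j)-2\eps c_j$.  Since
$\eps^2S/4-2\eps c_j\ge-4c_j^2/S$, for $S\ge8/\alpha_j$ we obtain
\[
\frac{S(f_jz)}S\ge1+\frac{\eps^2}2-\frac{4c_j^2}{S^2}.
\]
At every $z$, some batch has
$|\eps_j|\ge\frac12(\min_i\alpha_i)(\max_ic_i-\min_ic_i)>0$, and every batch
has positive probability.  So there are $R<\infty$ and $\vartheta<1$ such
that $\E[1/S_{k+1}\mid z_k]\le\vartheta/S_k$ whenever $S_k\ge R$.

Suppose $S_0\ge R$, and let $\tau=\inf\{k:S_k<R\}$.  Then
$\vartheta^{-(k\wedge\tau)}/S_{k\wedge\tau}$ is a nonnegative
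supermartingale.  Hence $\Pr(\tau<\infty)\le R/S_0$, and $S_k\to\infty$
almost surely on $\{\tau=\infty\}$.  For a general initial point, apply this
at the first time that $S_k\ge R'$, where $R'>R$.  The probability that $S_k$
is unbounded but does not tend to infinity is then at most $R/R'$.  As $R'$
is arbitrary, it is zero.

For bounded paths we use the recurrence argument of \citet{bala2026}.  Fix
$j\in\J$ and a ball $U$ with rational center and radius.  By L\'evy's
conditional Borel--Cantelli lemma, almost every path that visits $U$
infinitely often has $z_k\in U$ and $\xi_k=j$ infinitely often.  Intersect
over the countably many pairs $(U,j)$.  For each $z\in\Omega$ and $j\in\J$,
we get times $k_l\to\infty$ with $z_{k_l}\to z$ and $\xi_{k_l}=j$.  By
continuity, $f_j(z)\in\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:confine}]
Let $\sigma=\max_K\Sigma_{c_j}$, attained at $z$.  Suppose that
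$\sigma>\max\{|c_j|,2/\alpha_j\}$.  Then $\Lambda_{c_j,\sigma}\le0$ on $K$,
with equality at $z$.  Applying Lemma~\ref{lem:levels}(b) to $f_jz\in K$
forces $p(z)=c_j$.  For any other batch $i$, \eqref{eq:level} then gives
\[
0\ge\Lambda_{c_j,\sigma}(f_iz)=(\sigma^2-c_j^2)\,\eps_i(z)^2 .
\]
So $c_i=c_j$ for all $i$, which contradicts disagreement.  Hence
$\Sigma_{c_j}\le\max\{|c_j|,2/\alpha_j\}$ on $K$.  The three conclusions
follow from Lemma~\ref{lem:levels}(a).
\end{proof}

\paragraph{Two consequences of $m\ge2$.}
Given two prompts, form the three batches with zero, one and two copies of
the second and all other entries equal to the first.  Their types are in
arithmetic progression.  This has two consequences, and they are our only
uses of $m\ge2$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*,nosep]
\item If the batches disagree, there are three batches, labeled $1,2,3$, with
$(\alpha_2,\nu_2)=\frac12(\alpha_1+\alpha_3,\nu_1+\nu_3)$ and $c_1<c_2<c_3$.
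In particular $\eps_1+\eps_3=2\eps_2$ identically.
\item If the residuals $\eps_j(z)$, $j\in\J$, take at most two values at a
point $z$, then they are all equal.  Indeed, each progression above must be
constant at $z$, so all prompts have the same residual there.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $K$ be a trap containing a point with $uv>0$.  By
Proposition~\ref{prop:confine}, $|\nu_j|<2$ and $K\subseteq\Delta_j$ for all
$j$.  In particular $|\eps_j|\le2$ on $K$.  Suppose the conclusion fails, so
that
\begin{equation}
\label{eq:contra}
z\in K\text{ and }Q(z)=0\quad\Longrightarrow\quad
|\eps_j(z)|=2\text{ for all }j .
\end{equation}
Take the batches $1,2,3$ of (M1).  Exchanging $u$ with $v$ and negating all
$\nu_j$ preserves all of these assumptions, after relabeling.  So we may
assume $c_2\ge0$.

\medskip\noindent\emph{Step 1: each batch has an extremal fixed point.}
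Fix $j\in\{1,2,3\}$.  Let $S_j^*=\min_K\Sigma_{c_j}$, attained at $y_j$.  We
claim that
\begin{equation}
\label{eq:yj}
|c_j|<S_j^*<2/\alpha_j,\qquad p(y_j)=c_j,\qquad S(y_j)=S_j^* .
\end{equation}
If $S_j^*=|c_j|$, then Lemma~\ref{lem:levels}(a) puts $y_j$ on an axis with
$|\eps_j(y_j)|\le|\nu_j|<2$.  This contradicts \eqref{eq:contra}.

If $S_j^*\ge2/\alpha_j$, then $\Lambda_j=0$ on all of $K$.  By
\eqref{eq:level}, $\eps_i(\eps_i-\eps_j)=0$ on $K$ for every $i$, and (M2)
gives $\eps_1=\eps_3$ on $K$.  The difference $\eps_1-\eps_3$ is an affine
function of $p$ that is not identically zero, so $p$ is constant on $K$.
Together with $\Lambda_j=0$, this makes $K$ a single point.  That point has
$uv>0$ and is fixed by every batch.  So all residuals vanish there, which
contradicts disagreement.

Finally, if $p(y_j)\neq c_j$, then Lemma~\ref{lem:levels}(b) with
$\sigma=S_j^*$ gives $\Sigma_{c_j}(f_jy_j)<S_j^*$, against minimality.  This
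proves \eqref{eq:yj}.  On $\{p=c_j\}$ we have $\Sigma_{c_j}=S$ and
$4Q=S^2-c_j^2$.  Hence
\begin{equation}
\label{eq:Qmin}
Q(y_j)=\min\{Q(z):z\in K,\ p(z)=c_j\}.
\end{equation}

\medskip\noindent\emph{Step 2: orbits stay on one side.}
Let $\{i,j\}=\{1,2\}$.  We claim that every point of the $f_j$-orbit of $y_i$
satisfies
\begin{equation}
\label{eq:side}
(c_j-c_i)(p-c_i)\ge0 .
\end{equation}
Put $\sigma=\Sigma_{c_j}(y_i)\in(|c_j|,2/\alpha_j]$ and
$\lambda=c_j/\sigma\in(-1,1)$.  The equation $\Lambda_{c_j,\sigma}(y_i)=0$
says that $S_i^*=\sigma+\lambda(c_i-c_j)$.  By Lemma~\ref{lem:levels}(b), the
orbit stays in $\Delta(c_j,\sigma)$.  It also stays in $K$, where
$\Lambda_{c_i,S_i^*}\ge0$.  These two facts read
\[
S_i^*+\frac{c_i}{S_i^*}(p-c_i)\ \le\ S\ \le\ S_i^*+\lambda(p-c_i).
\]
Hence $(\lambda S_i^*-c_i)(p-c_i)\ge0$.  Since
$\lambda S_i^*-c_i=(1-\lambda^2)(c_j-c_i)$, this is \eqref{eq:side}.

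\medskip\noindent\emph{Step 3: residuals stay below $\sqrt2$.}
We show that $|\eps_j|\le11/8$ along the $f_j$-orbit of $y_i$, for both
choices of $(i,j)$.  Let
\[
a=-\eps_3(y_1)=\alpha_3(c_3-c_1),\qquad b=\eps_1(y_3)=\alpha_1(c_3-c_1).
\]
Both lie in $(0,2]$, because $y_1,y_3\in K$.  Since
$c_2-c_1=\alpha_3(c_3-c_1)/(\alpha_1+\alpha_3)$,
\begin{equation}
\label{eq:start}
\eps_2(y_1)=-\frac a2\in[-1,0),\qquad
\eps_1(y_2)=\frac{ab}{a+b}\in(0,1],\qquad
\nu_1=\alpha_1c_2-\eps_1(y_2)\ge-1 .
\end{equation}

Consider first the $f_2$-orbit of $y_1$.  By \eqref{eq:side} and
\eqref{eq:start}, it satisfies $\eps_1\ge0$ and $\eps_2\ge-1$.  We prove
$\eps_2\le11/8$ by induction.  Let $z$ be the current point.
\begin{itemize}[leftmargin=*,nosep]
\item If $0\le\eps_2(z)\le11/8$, the step does not increase $u$ or decrease
$v$.  So it does not increase $\eps_2$.
\item If $\eps_2(z)=-x$ with $0<x\le\frac12$, then Lemma~\ref{lem:levels}(c)
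and $\Lambda_2\le0$ give $\eps_2(f_2z)\le x(3-x^2)\le11/8$.
\item If $\eps_2(z)=-x$ with $\frac12<x\le1$, then
$\eps_3(z)=2\eps_2(z)-\eps_1(z)\le-2x$.  As $f_3z\in\Delta_2$, we get
$\alpha_2u(1+2x)^2\le2+\nu_2$.  Since $(1+x)/(1+2x)\le\frac34$ and
$\nu_2\ge0$,
\[
\eps_2(f_2z)\le\alpha_2u(1+x)^2-\nu_2\le\tfrac9{16}(2+\nu_2)-\nu_2\le\tfrac98 .
\]
\end{itemize}

Consider next the $f_1$-orbit of $y_2$.  It satisfies $\eps_2\le0$ and
$\eps_1\le1$.  We prove $\eps_1\ge-11/8$ by induction.
\begin{itemize}[leftmargin=*,nosep]
\item If $-11/8\le\eps_1(z)\le0$, the step does not decrease $\eps_1$.
\item If $\eps_1(z)=x$ with $0<x\le\frac12$, then Lemma~\ref{lem:levels}(c)
gives $\eps_1(f_1z)\ge-x(3-x^2)\ge-11/8$.
\item If $\eps_1(z)=x$ with $\frac12<x\le1$, then $\eps_3(z)\le-x$.  The
function $s\mapsto\Lambda_1(M_sz)$ is convex, and it is nonpositive at $s=0$
and at $s=\eps_3(z)$.  So $M_{-x}z\in\Delta_1$, and $\eps_1(M_{-x}z)\le2$.  By
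\eqref{eq:pS},
$\eps_1(M_xz)+\eps_1(M_{-x}z)=2x+2x^2(\nu_1+x)$.  With $\nu_1\ge-1$, this
gives
\[
\eps_1(f_1z)\ge-2(1-x)(1+x^2)\ge-\tfrac54,
\]
because $(1-x)(1+x^2)$ is decreasing.
\end{itemize}

\medskip\noindent\emph{Step 4: the imbalance decreases both ways.}
Let $\{i,j\}=\{1,2\}$.  The $f_j$-orbit of $y_i$ stays in the compact set
$K\cap\{|\eps_j|\le11/8\}$.  By \eqref{eq:contra}, $Q$ has a positive minimum
on this set.  Each step multiplies $Q$ by $(1-\eps_j^2)^2$.  Since
$(11/8)^2<2$, this factor is less than $1$ unless $\eps_j=0$.  In particular
it is less than $1$ at the first step.  So $Q$ decreases to a positive limit
below $Q(y_i)$.  The factors therefore tend to $1$, and $\eps_j\to0$.  Any
limit point of the orbit lies in $K\cap\{p=c_j\}$, and \eqref{eq:Qmin} gives
$Q(y_j)<Q(y_i)$.  Thus $Q(y_1)<Q(y_2)<Q(y_1)$, a contradiction.
\end{proof}

\section{Proofs of the trichotomy, escape, and balancing}

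\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three cases exclude one another.  By Lemma~\ref{lem:dichotomy}, it
suffices to consider a bounded path whose limit set $\Omega$ is a trap.  The
last sentence of the theorem is then Proposition~\ref{prop:confine}.  If
$\Omega\subseteq\{u=0\}$, we are in case (ii).  If $\Omega$ contains a point
$(x,0)$ with $x>0$, we are in case (iii), because the axis $\{v=0\}$ is
invariant.

Suppose neither holds.  Then $\Omega$ contains a point with $uv>0$.  By
Proposition~\ref{prop:confine}, $|\nu_j|<2$ and $\Omega\subseteq\Delta_j$ for
all $j$, so \eqref{eq:hyp} gives $m\ge2$.  Proposition~\ref{prop:rigid}
provides a point $y\in\Omega$ on an axis with $|\eps_l(y)|<2$ for some $l$.
By our supposition, $u(y)=0$.  Fix a batch $i$ with $\nu_i>0$, and put
\[
V=(2-\nu_i)/\alpha_i,\qquad z^*=(0,V),\qquad
Y=\{u=0\}\cap\overline{\Omega\cap\{u>0\}} .
\]
Note that $v\le V$ on $\Omega$ and that $\eps_i(z^*)=-2$.

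\medskip\noindent\emph{Step 1: $Y$ is nonempty.}
The path is bounded, so $u_{k+1}\le Cu_k$ for some constant $C$.  Let
$0<\zeta<\limsup u_k$.  The path returns arbitrarily close to $y$ at
arbitrarily late times.  After each such return, follow it until the first
time that $u>\zeta$.  The endpoints of these excursions accumulate at a point
$w_\zeta\in\Omega$ with $\zeta\le u(w_\zeta)\le C\zeta$.  Any limit point of
$w_\zeta$ as $\zeta\to0$ lies in $Y$.

\medskip\noindent\emph{Step 2: $Y=\{z^*\}$.}
Otherwise there are $V_1<V$ and points $w_n\in\Omega$ with $0<u(w_n)\to0$ and
$v(w_n)\le V_1$.  On the rectangle $u\le c_i/2$, $v\le V_1$, we have
\[
-2<-\nu_i-\alpha_iV_1\le\eps_i\le-\nu_i/2<0 .
\]
There $f_i$ multiplies $u$ by a factor in $[(1+\nu_i/2)^2,9]$, and it
multiplies $v$ by at most a fixed constant less than $1$.  Iterate $f_i$ from
$w_n$ until $u$ first exceeds $c_i/2$.  The number of steps is finite and
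tends to infinity with $n$.  So the resulting points of $\Omega$ have
$v\to0$.  They accumulate at a point $(x,0)\in\Omega$ with $x\ge c_i/2$,
contrary to our supposition.

\medskip\noindent\emph{Step 3: all residuals at $z^*$ equal $-2$.}
Let $j\in\J$.  Since $v(f_jz^*)\le V$, we have $\eps_j(z^*)\in[-2,0]$.  So
$f_j$ preserves the condition $u>0$ near $z^*$, and hence $f_jz^*\in Y$.  Thus
$f_jz^*=z^*$ and $\eps_j(z^*)\in\{0,-2\}$.  By (M2), $\eps_j(z^*)=-2$ for all
$j$.  It follows that $z^*$ is a vertex of every $\Delta_j$.  It also follows
that $y\ne z^*$, so $v(y)<V$.

\medskip\noindent\emph{Step 4: the excursions avoid $z^*$.}
On $\{0\}\times[0,V)$ we have $\Lambda_j<0$.  By Lemma~\ref{lem:levels}(b),
each $f_j$ maps this segment into itself.  For $v$ slightly below $V$, all
residuals at $(0,v)$ lie in $(-2,0)$, so every $f_j$ strictly decreases $v$.
Hence, for $V_2\in(v(y),V)$ close enough to $V$, every $f_j$ maps
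$\{0\}\times[0,V_2]$ into $\{0\}\times[0,V_2)$.  By uniform continuity, for
all small $\zeta$, every $f_j$ maps $[0,\zeta]\times[0,V_2]$ into
$\{v\le V_2\}$.  So the excursions of Step~1 that start close enough to $y$
satisfy $v\le V_2$ up to and including their endpoints.  Then $Y$ contains a
point with $v\le V_2$, which contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:escape}]
The batches disagree in both parts.  In (a), a common value $c$ of the $c_j$
would give the nontrivial balanced trap $\{(c,0)\}$.  In (b), the $c_j$ take
both signs.  So Theorem~\ref{thm:main} applies, and case (iii) is excluded.
If $(A_0,B_0)\notin\Lcal$, then $u_k>0$ for all $k$.

(a) If $0<u<\min_jc_j$, all residuals are negative and every batch increases
$u$.  So $u_k$ cannot tend to zero, and case (ii) is excluded.

(b) In case (ii), Lemma~\ref{lem:dichotomy} shows that $\Omega$ is an
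anti-balanced trap, so $z_k\to0$.  Now assume the logarithmic condition,
which implies that no $\nu_j$ equals $-1$, and assume
$(A_0,B_0)\notin\Lcal$.  On $\{z_k\to0\}$ we have
$\log(u_{k+1}/u_k)=2\log|1+\nu_{\xi_k}|+o(1)$.  By the strong law of large
numbers, $k^{-1}\log u_k$ has a positive limit almost surely on this event.
So the event has probability zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:populations}]
Both populations have $\max_j\nu_j\ge2$ for every $m$.  For the first,
\citet[Corollary~11]{bala2026} proves that there is no nontrivial balanced
trap for any $m$.  So Corollary~\ref{cor:escape}(a) applies.

For the second, Proposition~\ref{prop:confine} excludes nontrivial
anti-balanced traps.  By concavity of the logarithm,
$\E\log(1+\nu_{\xi_0})\ge\frac34\log\frac{11}{15}+\frac14\log\frac{21}5>0$.
By Corollary~\ref{cor:escape}(b), it remains to exclude a nontrivial balanced
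trap $K$, viewed as a subset of $[0,\infty)$.  Such a set is invariant under
the two pure-batch maps
\[
g_{\rm lo}(x)=x\bigl(\tfrac{11}{15}-\tfrac x2\bigr)^2,\qquad
g_{\rm hi}(x)=x(4.2-2.5x)^2 .
\]
Its maximum $X>0$ satisfies $g_{\rm hi}(X)\le X$, so $1.28\le X\le2.08$.

The map $g_{\rm hi}$ is unimodal on $[0,1.68]$ and exceeds $2.08$ at $0.15$
and at $1.1$.  So $K$ misses $[0.15,1.1]$.  It then misses $[0.01,0.06]$,
which $g_{\rm hi}$ maps into that interval.  On $(0,0.15]$ we have
$0.43\le g_{\rm lo}(x)/x\le0.54$, so every $g_{\rm lo}$-orbit from
$(0.06,0.15)$ enters $[0.01,0.06]$.  Thus $K$ misses $[0.01,1.1]$.  On
$(0,0.01)$ we have $17\le g_{\rm hi}(x)/x\le18$, so every $g_{\rm hi}$-orbit
from there enters $[0.01,0.18]$.  Thus $K$ misses $(0,1.1]$.

Since $g_{\rm lo}(X)<0.2$, we must have $g_{\rm lo}(X)=0$, that is,
$X=22/15$.  But then $g_{\rm hi}(X)=\frac{22}{15}(\frac8{15})^2\in(0,1.1]$, a
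contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balance}]
Take $\delta$ and $\sigma_0$ as in the proof of Theorem~\ref{thm:crossing}.
Every batch has $|\rho|\le\delta$ on $\Rcal(\sigma_0,\delta)$, so the path
never leaves this set and $T=\infty$.  Under the further hypotheses, case
(ii) or case (iii) of Theorem~\ref{thm:main} holds almost surely.  In case
(ii), $Q_k=u_kv_k\to0$.

In case (iii), let $x$ be the least number with $(x,0)\in\Omega$.  If
$x>\mu+\delta$, then all residuals at $(x,0)$ lie in $(0,2)$ and $g_j(x)<x$,
which is impossible.  So $x\le\mu+\delta$.  Let $\sigma'\in(\mu,\sigma_0]$.
The triangle of $\Rcal(\sigma',\delta)$ with $c=\mu+3\delta$ has
$\sigma+c>x$, so it contains a relative neighborhood of $(x,0)$.  The path
therefore enters $\Rcal(\sigma',\delta)$, and by
Proposition~\ref{prop:region} it stays there.  Hence
$\limsup4Q_k\le\sigma'^2-\mu^2$.  Let $\sigma'\downarrow\mu$.
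\end{proof}

\section{Proof of the batch-size-one counterexample}

We use the following theorem of \citet{coppel1955}: if a continuous self-map
of a compact interval has no point of least period two, then every orbit
converges to a fixed point.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(a) We first recall why $g(x)=x(1+\nu-\alpha x)^2$ with $0<\nu<1$ attracts
the interior of $I=[0,(1+\nu)/\alpha]$ to $\nu/\alpha$.  The maximum of $g$
on $I$ is $4(1+\nu)^3/(27\alpha)<(1+\nu)/\alpha$.  So $g$ preserves $I$ and
its interior.  Suppose $x$ has least period two, and let
$w=1+\nu-\alpha x$.  Then $w>0$, $w\neq1$, and $1+\nu-\alpha g(x)=1/w$.  The
relation $g(x)=xw^2$ becomes $1+\nu=w+1/w>2$, which is false.  By Coppel's
theorem, all orbits converge.  Interior orbits converge to $\nu/\alpha$,
because $0$ is repelling.

Now let $K\subset[0,\infty)$ be a nontrivial balanced trap, with maximum $X$.
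From $g_2(X)\le X$ we get $X\le3/5+2/\varphi<1.84$.  The intervals $I$ for
the two prompts are $[0,8/5+\varphi]$ and $[0,3/5+1/\varphi]$.  Iterating
$g_1$ from $X$ shows that $8/5\in K$.  Iterating $g_2$ from
$g_2(8/5)=8/(5\varphi^2)$ then shows that $3/5\in K$.  Apply
$g_1,g_1,g_2,g_1,g_2,g_1$ to $3/5$, in this order.  The exact iterates,
rounded to four decimals, are
\[
1.5708,\quad1.6280,\quad0.7163,\quad1.7124,\quad1.0956,\quad1.8851 .
\]
The last exceeds $X$, a contradiction.

\medskip\noindent
(b) Let $t=(\varphi-8/5)/(4\varphi^2)\in(0,0.002)$ and $y=(8/5+t,\ t)$.  Then
$\eps_1(y)=0$ and $\eps_2(y)=\varphi$.  So $f_1y=y$ and
\[
y':=f_2y=\bigl(\varphi^{-2}(8/5+t),\ \varphi^4t\bigr).
\]
The identities $\varphi^4-\varphi^{-2}=4\varphi$ and
$\varphi^{-1}+\varphi^{-2}=1$ give $p(y')=3/5$.  Hence $\eps_2(y')=0$ and
$\eps_1(y')=-1/\varphi$.  The map $M_{-1/\varphi}$ multiplies $u$ by
$\varphi^2$ and $v$ by $\varphi^{-4}$.  So $f_2y'=y'$ and $f_1y'=y$.

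\medskip\noindent
(c) Let $L=Df_1(y)$ and $G=D(f_1\circ f_2)(y)$.  The matrix $L$ has
eigenvalue $1$ along the line $\{p=8/5\}$.  Its other eigenvalue is
$1-2S(y)/\varphi$, which lies in $(-1,1)$ because $S(y)<1.604<\varphi$.
Choose a norm with $\|L\|\le1$.  Then $L^n\to P$, where $P$ is a rank-one
projection onto the direction of this line and $\|P\|\le1$.  Since
$Q\circ f_1=(1-\eps_1^2)^2Q$, we have $dQ\circ L=dQ$ at $y$, and so
$dQ\circ P=dQ$.

It follows that $PGP=\beta P$, where $\beta$ is the derivative of
$Q\circ f_1\circ f_2$ with respect to $Q$ along the line, at $y$.
Parameterize the line by $S$.  By \eqref{eq:pS},
$\eps_1(f_2z)=8\varphi/5-2S$ on it, so
\[
Q(f_1f_2z)=\varphi^2\bigl(1-(8\varphi/5-2S)^2\bigr)^2\,Q(z).
\]
At $y$, the factor in front of $Q(z)$ equals $1$ and its derivative in $S$
equals $-8$.  As $dQ/dS=S/2$, we get $\beta=1-16Q(y)/S(y)$.  This lies in
$(0,1)$, because $0<Q(y)/S(y)<t$.  Hence there are $n_0$ and $\beta'\in(0,1)$
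with $\|L^aGL^b\|\le\beta'$ for all $a,b\ge n_0$.

Consider the reference trajectory started at $y$.  After each step it is at
$y$ or $y'$, according as the last prompt was $1$ or $2$.  Cut time into
blocks of $N$ steps, and let $J_l$ be the Jacobian of the $l$th block along
this trajectory.  For $l\ge2$, $J_l$ is a fixed function of $N+1$ draws:
those in the block and the one just before it.
\begin{itemize}[leftmargin=*,nosep]
\item If prompt $2$ does not occur among these draws, then $\|J_l\|\le1$.
\item If it occurs exactly once, then $\|J_l\|\le\beta'$ for $N-2n_0-1$ of
its possible positions.  For the other $2n_0+2$ positions, $\|J_l\|\le C$,
where $C\ge1$ does not depend on $N$.
\item For fixed $N$, two or more occurrences have probability $O(\pi^2)$.
\end{itemize}
Fix $N$ with $(N-2n_0-1)\log\beta'+(2n_0+2)\log C<0$.  Then
$\E\log\max\{\|J_2\|,\beta'\}<0$ for all small $\pi$.  Fix such a $\pi$, and
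choose $\zeta>0$ with $\E\log(\|J_2\|+\zeta)<0$.

Apply the strong law of large numbers separately to the even and the odd
blocks.  It shows that $\Pi_n=\prod_{l\le n}(\|J_l\|+\zeta)\to0$ almost
surely.  So for some $C'\ge1$, the event $\{\sup_n\Pi_n\le C'\}$ has positive
probability.  There are finitely many block maps.  Hence there is $r_0>0$ such
that, for a point within distance $r_0$ of the reference trajectory, block
$l$ multiplies this distance by at most $\|J_l\|+\zeta$.  Let
$\|z_0-y\|<r_0/C'$.  By induction, on the event above, the distance after $n$
blocks is at most $\Pi_n\|z_0-y\|$.  This tends to zero, and by continuity so
does the distance at the intermediate times.
\end{proof}

\end{document}
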